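# MCMC Filtering Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Decayed MCMC filters a dynamic Bayesian network (DBN) by Gibbs sampling its recent past. Its known guarantee relies on mixing of the hidden process and is not uniform in the number $n$ of state variables. We prove that a parallel variant needs no mixing assumption and only $O(n)$ Gibbs steps per observation. The model may be any finite-state DBN on a grid, a planar graph, or another hyperfinite graph of bounded degree. It may be deterministic or non-ergodic, and it may have unobserved variables. For local quantities read by full-rank sensors, the expected error, averaged over sites and time, is at most $\epsilon$. The benchmark is the exact filter with at most an $\epsilon$ fraction of the newest readings withheld on average. For all noise levels outside a set of measure $\epsilon$, it can be replaced by the exact filter itself. On grids the constant in $O(n)$ is $\exp(\mathrm{poly}(1/\epsilon))$. The bound extends to unknown time-independent dynamics and to a class of continuous models. Under cryptographic assumptions, no efficient algorithm can drop the time average, depend polynomially on $1/\epsilon$, or handle all bounded-degree graphs.

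## 1 Introduction

Consider a hidden Markov process whose state $X_t=(X_t^v)_{v\in V}$ has $n$ locally interacting components, observed through local sensors $Y_t=(Y_t^v)_{v\in V}$. A filter must answer questions about the belief state $P(X_T\mid Y_{1:T})$ as the evidence arrives. We would like its cost per update to be independent of $T$ and moderate in $n$, and its error to be as small as we please and not to grow with $T$ or $n$.

Marthi, Pasula, Russell and Peres [2002] proposed *decayed MCMC* for this purpose. It is a Gibbs sampler on trajectories that visits recent slices more often than old ones, and they bounded its convergence time independently of $T$. Their analysis treats a whole slice as one variable, so its constant depends on a mixing parameter that can deteriorate exponentially with $n$. The later guarantees that are uniform in $n$ assume weak interactions. They exclude systems that remember, such as those with several phases or nearly deterministic dynamics.

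This paper shows that such assumptions are unnecessary. On a hyperfinite graph, a bounded number of decayed chains, each making $O(n)$ Gibbs steps per observation, can filter *arbitrary* local dynamics to any fixed accuracy (Theorem 4 and Corollary 1). To our knowledge, this is the first guarantee uniform in both $n$ and $T$ that places no condition on the transition tables. If the tables do not change with time, the algorithm need not even know them (Theorem 5).

The guarantee has four restrictions:

- It concerns quantities that the sensors measure, however noisily. The rest of the state may be entirely hidden.
- The error is an expectation over the evidence, averaged over sites and over a bounded stretch of time.
- Unless the noise level is generic, the benchmark is the exact filter deprived of a few of the newest readings.
- The constant is far too large to be of practical use.

The proof never shows that the sampler mixes. It shows only that the sampler comes within relative entropy $\delta n$ of its target. We deduce that the real readings look as though the *sampled* state had produced them. A sample may still overfit those readings. But if the chains see nested subsets of the newest readings, their overfitting errors are orthogonal and disappear on averaging.

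Section 2 reviews earlier work, and Section 3 describes the model and the algorithm. Section 4 proves the error bound. Section 5 treats unknown dynamics and continuous states, and Section 6 gives lower bounds.

## 2 Approximate inference in large DBNs

The standard particle filter can require a number of particles exponential in $n$ [Bengtsson *et al.*, 2008]. The factored filter of Boyen and Koller [1998] avoids this cost, but its analysis assumes mixing and a small projection error. Rebeschini and van Handel [2015a] proved that a block particle filter has local error bounded uniformly in $n$ and $T$ when interactions are weak in space and time. They subsequently required weakness only in space [Rebeschini and van Handel, 2014]. Within that regime their bounds are stronger than ours, since they apply to individual sites and times. Time-averaged error was used for particle filters in fixed dimension by van Handel [2009a].

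A second line of work replaces mixing by observability. Relative entropy shows that a wrongly initialized filter eventually predicts the observations well [Clark *et al.*, 1999; Sharan *et al.*, 2018], and informative sensors turn this into a statement about the state [van Handel, 2009b]. The same passage from prediction to estimation underlies universal filtering of a single sequence [Weissman *et al.*, 2007; Moon and Weissman, 2008]. Lemma 1 below is an instance of this entropy bound. In high dimension the passage to the state is the difficult step. Rebeschini and van Handel [2015b] carried it out for translation-invariant models, in continuous time or for a modified filter, obtaining stability but no algorithm.

For static estimation on amenable graphs, El Alaoui and Montanari [2021] showed that exact inference in large balls is nearly optimal if a generic fraction of the hidden labels is revealed. Our use of hyperfiniteness and of a generic noise level follows theirs. Filtering differs because the last slice lies on the boundary of the space-time graph, where an average over the volume gives no information. We also allow latent variables and use single-site updates.

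Free energy has been used to study Gibbs dynamics without mixing since Holley [1971], and Liu *et al.* [2024] apply a related idea to inference. Section 4.2 is a quantitative argument of this kind. The main new steps are in Sections 4.3 and 4.4.

## 3 Parallel decayed MCMC

### 3.1 Networks and queries

Let $G$ be a graph on a set $V$ of $n$ sites. Write $N(v)$ for $v$ together with its neighbours, and assume $|N(v)|\le d$. The graph is *hyperfinite with profile* $k(\cdot)$ if, for every $\beta>0$, one can delete at most $\beta n$ sites and leave components of size at most $k(\beta)$. Grids of fixed dimension and bounded-degree planar graphs have profiles polynomial in $1/\beta$, independent of $n$ [Lipton and Tarjan, 1980].

Each state variable takes $q$ values, and the law of $X_0$ is arbitrary. Given the past, the variables $X_t^v$ are independent with laws $p_t^v(\cdot\mid X_{t-1}^{N(v)})$. Given the states, the *readings* $Y_t^v$ are independent with laws $o_t^v(\cdot\mid X_t^{N(v)})$ on a finite set. The tables may contain zeros and may vary with $t$ and $v$.

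Fix a time $T$. For $A\subset V$ and a function $\psi$ of the readings in $A$, put $o_A\psi(x)=E[\psi(Y_T^A)\mid X_T=x]$.

**Definition 1** *Let $\kappa\ge1$. A function $f$ of the state, with values in $[0,1]$, is $\kappa$-measured by $A$ up to $\eta$ if, for every $\psi$ with $|\psi|\le1$, there is a $\phi$ with $|\phi|\le\kappa$ such that*
$$|f(x)\,o_A\psi(x)-o_A\phi(x)|\le\eta\quad\text{for all }x.$$
*When $\eta=0$ we say that $f$ is $\kappa$-measured.*

The main example is a full-rank sensor. Suppose the reading at each $u\in A$ depends on the state only through a feature $S^u$, and the matrix $P(y\mid s)$ has linearly independent rows. This matrix has a right inverse, of $\ell^\infty$ operator norm at most $\kappa_0$, say. Every $[0,1]$-valued function $f$ of $S^A$ is then $\kappa_0^{|A|}$-measured, because $f\cdot o_A\psi$ is a function of $S^A$ bounded by 1. A bit reported with error probability $p<1/2$ has $\kappa_0=1/(1-2p)$. If every state variable has its own full-rank sensor, all marginals on neighbourhoods are measured.

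At each time $T$ and site $v$ we are given a *query* $f_T^v$, measured by some $A_v\subset N(v)$. Constant queries are allowed. We want to estimate
$$B_T^v=E[f_T^v(X_T)\mid Y_{1:T}].$$

### 3.2 The algorithm

Fix a positive nonincreasing *decay function* $g$ with $\sum_{j\ge1}g(j)\le1$, for example an inverse polynomial. A *step* picks a stored slice $t$ with probability proportional to $g(T-t+1)$, picks $v$ uniformly, and resamples that variable given its Markov blanket. We make three changes to the algorithm of Marthi *et al.*

**Softened tables.** The sampler uses a *working model* in place of the true one. For a parameter $\alpha\in(0,1]$ and $u=\alpha/4$, its tables are
$$\tilde p=(1-u)p+u/q,\qquad \tilde o=(1-u)o+u\bar o,$$
where $\bar o$ is the average of the rows of $o$.

**Epochs.** Time is divided into epochs $(a,a+L]$, where $a$ is a multiple of $L$. During an epoch, slice $a$ is frozen at a value $\xi$, the *anchor*, and only slices $a+1,\dots,T$ are sampled. The anchor may be any function of $Y_{1:a}$ and of the random choices made up to time $a$. The chain's own last sample will do, and so will a constant.

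**Parallel chains.** There are $m$ chains, which see nested subsets of the newest readings. Withheld readings are restored at the next time step.

```
on receiving Y_T:
  Y(0) = Y_T
  for i = 0 to m^2 - 1
    Y(i+1) = Y(i), with each entry independently
             blanked with probability gamma
  choose J uniformly from {0, ..., m-1}
  for j = 0 to m - 1
    append a fixed slice to the trajectory of chain j
    run chain j for S steps on evidence Y_{a+1:T-1}, Y(Jm+j)
  answer each query f by averaging f over the m newest slices
```

Call the answers $\hat B_T^v$. Let $Y_T^-=Y^{(Jm+m)}$, which retains each reading with probability at least $1-m^2\gamma$. Our first benchmark and its error are
$$B_T^{v,-}=E[f_T^v(X_T)\mid Y_{1:T-1},Y_T^-],\qquad 
\Delta_T=\frac1n\sum_v E\,|\hat B_T^v-B_T^{v,-}|.$$
The benchmark uses the true tables, the true prior and the entire past.

## 4 An error bound

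### 4.1 Notation and working models

We write $\|\cdot\|$ for total variation distance and $D(\cdot\|\cdot)$ for relative entropy. We use the chain rule, convexity, data processing, and Pinsker's inequality $\|\mu-\nu\|^2\le D(\mu\|\nu)/2$. We also use the standard inequalities for a product measure $\nu=\otimes_j\nu_j$:
$$\sum_jD(\mu_j\|\nu_j)\;\le\; D(\mu\|\nu)\;\le\;\sum_jE_\mu D\big(\mu(x_j\mid x_{-j})\,\|\,\nu_j\big).\tag{1}$$

Given a time $a$ and an anchor $\xi=\xi(Y_{1:a})$, let $R$ be the law of the working model started from $X_a=\xi$. Its *prediction loss* at time $T>a$ is
$$\ell_T=E\,D\big(P(Y_T\mid Y_{1:T-1})\,\|\,R(Y_T\mid Y_{a+1:T-1})\big).$$

The analysis needs only three properties of the working model, which we isolate for use in Section 5.

**Definition 2** *Let $c\ge1$. A $(c,\alpha)$-working model is a finite-state DBN on $G$, with a sitewise map from its states to true states, such that:*

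- *(W1) $\tilde p\ge e^{-c}$, and $\tilde o(y\mid x)\ge e^{-c}\,\tilde o(y\mid x')$ for all $y,x,x'$.*
- *(W2) $\|\tilde o(\cdot\mid x)-o(\cdot\mid x)\|\le\alpha$ for every sensor and every working state $x$.*
- *(W3) $\sum_{T=a+1}^{a+L}\ell_T\le(c+\alpha L)\,n$ for all $a$, $L$ and $\xi$.*

True sensors and queries are evaluated on working states through the sitewise map. For the softened tables this map is the identity.

**Lemma 1** *The softened tables form a $(c,\alpha)$-working model with $c=\log(4q^d/\alpha)$.*

**Proof:** A table has at most $q^d$ rows, so $\tilde o(y\mid x)\ge uq^{-d}\max_{x'}o(y\mid x')$. This and $\tilde p\ge u/q$ give (W1). Property (W2) is immediate.

For (W3), compare the two probabilities of a trajectory $(x,y)$ on $(a,a+L]$. The first state slice has probability at most 1 under $P(\cdot\mid Y_{1:a})$ and at least $e^{-cn}$ under $R$. Each of the remaining factors, of which there are at most $2Ln$, is under $R$ at least $1-u$ times its true value. Hence
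$$P(x,y\mid Y_{1:a})\le e^{cn}(1-u)^{-2Ln}R(x,y).$$
Sum over $x$ and use $-\log(1-u)\le2u$. The relative entropy between the two laws of $y$ is at most $(c+\alpha L)n$. By the chain rule, its expectation is $\sum_T\ell_T$. ∎

We will also need to degrade sensors. Let $K_\theta$ be the channel that keeps a reading with probability $\theta$ and otherwise replaces it by an independent draw from a fixed law $\nu$. Blanking is the case where $\nu$ is a point mass at a new symbol. Note that $K_\theta K_{\theta'}=K_{\theta\theta'}$.

**Lemma 2** *Suppose $f$ is $\kappa$-measured by $A$ up to $\eta$, with $|A|\le d$. If every reading is passed through $K_\theta$, then $f$ is $(2/\theta)^d\kappa$-measured up to $\eta$.*

**Proof:** On functions, $K_\theta$ has the inverse $\phi\mapsto(\phi-(1-\theta)\nu(\phi))/\theta$, whose norm is at most $2/\theta$. Let $K=K_\theta^{\otimes A}$. Given $\psi$, apply Definition 1 to $K\psi$ to obtain $\phi$, and use $K^{-1}\phi$. ∎

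### 4.2 Convergence in free energy

Fix the evidence and the anchor. The target $\pi$ of a chain is the working posterior of the variables in $I=(a,T]\times V$. Each variable occurs in at most $2d+1$ factors, and by (W1) it takes at most $e^c$ values. All single-site conditional probabilities are therefore at least $e^{-h}$, where $h=(2d+2)c$. It follows that any configuration of $b$ variables has probability at least $e^{-hb}$, conditionally on any of the others.

For a law $Q$ on trajectories and $i\in I$, put
$$D_i(Q)=E_Q\,D\big(Q(x_i\mid x_{-i})\,\|\,\pi(x_i\mid x_{-i})\big).$$
By the chain rule, resampling variable $i$ lowers $D(Q\|\pi)$ by exactly $D_i(Q)$.

**Lemma 3** *For every $\beta>0$ and every $Q$,*
$$D(Q\|\pi)\le hd\beta Ln+e^{hLk(\beta)}\sum_{i\in I}D_i(Q).$$

**Proof:** Delete at most $\beta n$ sites so as to leave components of size at most $k(\beta)$. Let $Z\subset I$ consist of the variables at the deleted sites and their neighbours, so that $|Z|\le d\beta Ln$. Group the other variables into blocks according to their component. Each block has at most $b=Lk(\beta)$ variables.

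A factor involves only the sites of one neighbourhood $N(v)$. If $v$ was deleted, the factor meets no block. Otherwise it meets at most the block of $v$'s component. Thus the blocks are independent under $\pi$ given $x_Z$. The chain rule and the upper bound in (1) give
$$D(Q\|\pi)\le h|Z|+\sum_{\text{blocks }W}E_Q\,D\big(Q(x_W\mid x_{-W})\,\|\,\pi(x_W\mid x_{-W})\big).$$

We bound each term by the comparison argument of Holley and Stroock [1987]. Fix $x_{-W}$. Let $\mu=\pi(\cdot\mid x_{-W})$, and let $F$ be the density of $Q(\cdot\mid x_{-W})$ with respect to $\mu$. Put $\Psi(s,z)=s\log(s/z)-s+z\ge0$. For a measure $\lambda$ on block configurations, define
$$\mathrm{Ent}_\lambda=\inf_{z>0}\lambda\big(\Psi(F,z)\big),\qquad 
\mathrm{Ent}_{\lambda,i}=\inf_{z(\cdot)>0}\lambda\big(\Psi(F,z(x_{-i}))\big).$$
Then $\mathrm{Ent}_\mu$ is the relative entropy to be bounded, and $\mathrm{Ent}_{\mu,i}$ has $Q$-expectation $D_i(Q)$.

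Counting measure $\lambda$ is a multiple of a product measure, so (1) and homogeneity give $\mathrm{Ent}_\lambda\le\sum_i\mathrm{Ent}_{\lambda,i}$. Since $e^{-hb}\lambda\le\mu\le\lambda$, we obtain $\mathrm{Ent}_\mu\le e^{hb}\sum_{i\in W}\mathrm{Ent}_{\mu,i}$. Take expectations and sum over blocks. ∎

**Theorem 1** *Let $\delta\in(0,1]$, $\beta=\delta/(2hdL)$ and*
$$C=\frac{e^{hLk(\beta)}\log(2hL/\delta)}{g(L)}.$$
*From any starting trajectory, the law $Q_S$ of a chain after $S\ge Cn$ steps satisfies $D(Q_S\|\pi)\le\delta n$.*

**Proof:** Each variable is chosen with probability at least $g(L)/n$. By convexity,
$$D(Q_{s+1}\|\pi)\le D(Q_s\|\pi)-\frac{g(L)}n\sum_iD_i(Q_s).$$
Put $e_s=D(Q_s\|\pi)-\delta n/2$. Lemma 3 gives $e_{s+1}\le(1-g(L)e^{-hLk(\beta)}/n)\,e_s$. Since $e_0\le hLn$, we have $e_S\le\delta n/2$. ∎

### 4.3 Withheld readings

Relative entropy $\delta n$ says nothing in general about marginals, since conditioning on any event of probability $e^{-\delta n}$ costs no more than that. Moreover $\pi$ is not the true posterior. The next theorem deals with both difficulties. It says that a sample has the right marginals once we average over a small random part of the readings it saw.

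Fix a time $T$, an anchor $\xi(Y_{1:a})$, and a level $i$ with $\rho=(1-\gamma)^i\ge1/2$. Write $O=Y_{1:T-1}$, and set
$$\Gamma=4^{d+1}d\kappa.$$

**Theorem 2** *Assume (W2), and let each query be $\kappa$-measured up to $\eta$. Let $\hat X$ be drawn, using fresh randomness, from any law $Q(\cdot\mid O,Y^{(i)})$ whose relative entropy from the working posterior given that evidence is at most $\delta n$. Then*
$$\frac1n\sum_vE\,\Big|E\big[f_T^v(\hat X_T)-f_T^v(X_T)\,\big|\,O,Y^{(i+1)}\big]\Big|
\le2\eta+\Gamma\left(\alpha+\sqrt{\frac{\ell_T/n+\delta}{\gamma^d}}\right).$$

**Proof:** Write $Y=Y^{(i)}$. Let $o^\rho$ and $\tilde o^\rho$ denote the sensors followed by blanking with retention probability $\rho$.

*Step 1: the sample explains the readings.* Given $O$, compare the law of $(\hat X,Y)$ with the working model's law of $(X_{a+1:T},Y)$. Apply the chain rule with $Y$ first. The first term has expectation at most $\ell_T$, by data processing, and the second is at most $\delta n$. Now discard all state slices except the last, and apply the chain rule with the state first. This gives
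$$E\,D\big(\mathrm{law}(Y\mid\hat X_T,O)\,\|\,\tilde o^\rho(\cdot\mid\hat X_T)\big)\le\ell_T+\delta n.\tag{2}$$
The reference measure in (2) is a product over sites.

*Step 2: localization.* Let $U$ be the random set of sites selected for blanking in passing from level $i$ to level $i+1$. It is independent of $(X,\hat X,O,Y)$. For each $v$, with $A=A_v$, define
$$F_v=\big(O,\;U\setminus A,\;Y^{V\setminus(U\cup A)}\big),\qquad
M_v=E\,D\big(\mathrm{law}(Y^A\mid\hat X_T,F_v)\,\|\,\tilde o_A^\rho(\cdot\mid\hat X_T)\big).$$
Each $A_v$ meets fewer than $d^2$ others. We can therefore split $V$ into at most $d^2$ classes, within each of which the sets $A_v$ are disjoint.

Fix a class and a value of $U$. By the chain rule, the left side of (2) is at least the expected relative entropy of $Y^U$ given $(\hat X_T,O,Y^{V\setminus U})$. By the lower bound in (1), this is at least the sum of the corresponding relative entropies of $Y^{A_v}$, over those $v$ in the class with $A_v\subset U$.

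The event $A_v\subset U$ has probability at least $\gamma^d$ and is independent of $U\setminus A_v$. Averaging over $U$ and summing over classes gives
$$\gamma^d\sum_vM_v\le d^2(\ell_T+\delta n).\tag{3}$$

*Step 3: inversion.* Fix $v$ and drop it from the notation. Put $\tau=\sqrt{M/2}+d\alpha$. By Pinsker's inequality and (W2), replacing $Y^A$ by a fresh draw from $o_A^\rho(\cdot\mid\hat X_T)$ changes the law of $(\hat X_T,F,Y^A)$ by at most $\tau$ in total variation. For the true state $X_T$, the corresponding replacement does not change the law at all.

Let $\psi_F(Y^A)$ be the sign of $E[f(\hat X_T)-f(X_T)\mid F,Y^A]$. By Lemma 2, for each $F$ there is a $\phi_F$ with $|\phi_F|\le4^d\kappa$ and $|f\,o_A^\rho\psi_F-o_A^\rho\phi_F|\le\eta$. Consider
$$\chi(x,F,y)=f(x)\psi_F(y)-\phi_F(y).$$
Its mean under $y\sim o_A^\rho(\cdot\mid x)$ is at most $\eta$ in absolute value. Hence
$$|E\chi(X_T,F,Y^A)|\le\eta,\qquad|E\chi(\hat X_T,F,Y^A)|\le\eta+2(1+4^d\kappa)\tau.$$
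The term $\phi_F(Y^A)$ is the same in both expectations. Subtracting them yields
$$E\,\big|E[f(\hat X_T)-f(X_T)\mid F,Y^A]\big|\le2\eta+4^{d+1}\kappa\tau.$$

The pair $(O,Y^{(i+1)})$ is a function of $(F,Y^A)$ and the independent set $U\cap A$. By Jensen's inequality, the same bound holds when we condition on this pair instead. Finally, average over $v$ and use (3) and the Cauchy–Schwarz inequality. ∎

Theorem 2 uses neither hyperfiniteness nor the way $Q$ was obtained. It applies equally to a variational approximation whose free energy is within $\delta n$ of the optimum.

### 4.4 Combining the chains

**Theorem 3** *Run the algorithm with a $(c,\alpha)$-working model, $m^2\gamma\le1/2$, and $S\ge Cn$ with $C$ as in Theorem 1. Let the queries be $\kappa$-measured up to $\eta$. Then*
$$\Delta_T\le\frac1{\sqrt m}+2\eta+\Gamma\left(\alpha+\sqrt{\frac{\bar\ell_T/n+\delta}{\gamma^d}}\right),\tag{4}$$
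*where $\bar\ell_T$ is the prediction loss averaged over the chains and their random anchors. The average of $\Delta_T$ over any epoch satisfies (4) with $c/L+\alpha$ in place of $\bar\ell_T/n$.*

**Proof:** Condition on the algorithm's random choices before time $T$. The anchors are then functions of $Y_{1:a}$, and the starting trajectories are functions of $O$. Fix $J$ and a query $f$. For each level $i\in\{Jm,\dots,Jm+m-1\}$, let $Z_i$ be the value of $f$ in the chain that uses level $i$. Put
$$\mu_i=E[Z_i\mid O,Y^{(i+1)}],\qquad b_i=E[f(X_T)\mid O,Y^{(i)}].$$
The error of the answer is
$$\frac1m\sum_i(Z_i-\mu_i)+\frac1m\sum_i(\mu_i-b_{i+1})+\frac1m\sum_i(b_{i+1}-b_{Jm+m}).$$

For $i'>i$, the variable $Z_{i'}-\mu_{i'}$ is computed from $(O,Y^{(i+1)})$ and independent randomness. It is therefore orthogonal to $Z_i-\mu_i$. Each of these variables has variance at most $1/4$, so the first term has expected absolute value at most $1/(2\sqrt m)$.

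The second term, averaged over sites, is bounded by Theorems 1 and 2.

The sequence $b_0,b_1,\dots$ is a reverse martingale with values in $[0,1]$. Hence
$$E(b_{i+1}-b_{Jm+m})^2\le Eb_{Jm}^2-Eb_{Jm+m}^2.$$
Summed over the $m$ values of $J$, the right side telescopes to at most $1/4$. After averaging over $J$, the third term therefore contributes at most $1/(2\sqrt m)$.

Concavity of the square root now gives (4). Together with (W3), it also gives the bound over an epoch. ∎

We can now state the main result.

**Theorem 4** *Fix $d$, $q$, $\kappa$, a profile $k(\cdot)$, a decay function $g$, and $\epsilon\in(0,1/2]$. There are parameters $\alpha,L,m,\gamma,C$, depending on nothing else and with $m^2\gamma=\epsilon$, such that the following holds. For every DBN on a graph with these bounds, all $\kappa$-measured queries, every $S\ge Cn$ and every epoch,*
$$\frac1L\sum_{T=a+1}^{a+L}\Delta_T\le\epsilon.$$
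*For fixed $d$ and $q$, both $L$ and $m$ are polynomial in $\kappa/\epsilon$. If $k(\beta)$ is polynomial in $1/\beta$ and $g$ is an inverse polynomial, then $C\le\exp(\mathrm{poly}(\kappa/\epsilon))$.*

**Proof:** Choose, in this order,
$$m=\lceil16/\epsilon^2\rceil,\qquad\gamma=\epsilon/m^2,\qquad
\alpha=\delta=\frac{\gamma^d}3\Big(\frac\epsilon{4\Gamma}\Big)^2,\qquad L=\lceil c/\alpha\rceil,\tag{5}$$
with $c$ from Lemma 1. Take $C$ from Theorem 1. Theorem 3 bounds the average error by $3\epsilon/4+2\eta$, and here $\eta=0$. The size estimates follow from (5) and the formula for $C$. ∎

The algorithm thus uses $O(n)$ time per observation and $O(n)$ memory. The bound does not depend on what happened before the epoch began, so errors cannot accumulate.

For most noise levels, the withheld readings make no difference to the benchmark. Pass every sensor of a given DBN through $K_\theta$. Depending on $\nu$, this models readings that are lost or readings that are corrupted. For binary readings and uniform $\nu$, it adds symmetric noise at every possible level.

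**Corollary 1** *The parameters in Theorem 4 can be chosen, with the same size estimates, so that the following holds. For each DBN, each family of $\kappa$-measured queries, and each horizon $H$ divisible by $L$, all $\theta\in[0,1]$ outside a set of measure at most $\epsilon$ satisfy*
$$\frac1{Hn}\sum_{T\le H}\sum_vE\,|\hat B_T^v-B_T^v|\le\epsilon.$$
*The exceptional set may depend on the DBN, the queries and $H$.*

**Proof:** Discard $\theta<\epsilon/2$. By Lemma 2, the queries are then $(4/\epsilon)^d\kappa$-measured. Apply Theorem 4 with this constant and with accuracy $\epsilon_1=\epsilon^3/8$.

Let $\Phi(\theta)\in[0,1]$ be the average of $E(B_T^v)^2$ over $T\le H$ and $v$. It is nondecreasing, because evidence at a lower level can be simulated from evidence at a higher one. In the same way, $(Y_{1:T-1},Y_T^-)$ and $J$ can be used to simulate evidence at level $(1-\epsilon_1)\theta$: fill the blanks from $\nu$ and degrade further as needed. Since $B_T^{v,-}$ is a conditional expectation of $B_T^v$, the average of $E(B_T^v-B_T^{v,-})^2$ is at most
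$$\Phi(\theta)-\Phi((1-\epsilon_1)\theta).$$
The integral of this difference over $[0,1]$ is at most $\epsilon_1$, so it exceeds $\epsilon^2/4$ on a set of measure at most $\epsilon/2$. For the remaining $\theta$, the total error is at most $\epsilon/2+\epsilon_1$. ∎

For stationary processes the time average can be removed.

**Corollary 2** *Suppose the tables do not depend on $t$ and $X_0$ has a stationary law. Use a fixed anchor, and shift the epochs by a uniformly random offset. Then, with the parameters of Theorem 4, $\Delta_T\le\epsilon$ for every $T\ge L$.*

**Proof:** The lag $w=T-a$ is uniform on $\{1,\dots,L\}$. At lag $w$ the prediction loss is $r_w-h_T$, where
$$r_w=-E\log R(Y_{a+w}\mid Y_{a+1:a+w-1})$$
and $h_T$ is the conditional entropy of $Y_T$ given $Y_{1:T-1}$. By stationarity, $r_w$ does not depend on $a$, and $h_T$ is nonincreasing. Applying (W3) with $a=T$ gives
$$\sum_{w=1}^L(r_w-h_T)\le\sum_{w=1}^L(r_w-h_{T+w})\le(c+\alpha L)n.$$
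Average (4) over the offset. ∎

## 5 Other working models

The transition model enters Theorem 3 only through (W1) and (W3). The working model must predict the readings well, but it need not describe the hidden process correctly. Our first application puts the unknown tables among its latent variables.

**Theorem 5** *Suppose the transition tables $p^v$ do not depend on $t$. Theorem 4 and Corollary 1 hold for a working model built from the graph, $q$ and the sensors alone. The benchmarks are still computed from the true tables and the true prior.*

**Proof:** Let $u=\alpha/6$ and $r=\lceil q/u\rceil$. At each site, list the transition tables whose entries are multiples of $1/r$. Allowing repetitions, index them by $1,\dots,K$, where $K=(r+1)^{q^{d+1}}$. For every true table $p$, some listed table $p'$ satisfies $p'\ge(1-u)p$: round the entries of $(1-u)p$ up, and assign any remaining mass arbitrarily.

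A working state at a site is a pair consisting of a value and an index. With probability $1-u$, a transition keeps the index and draws the value from the indexed table. Otherwise it draws the pair uniformly. The sensors are softened with weight $u$. Properties (W1) and (W2) hold with $c=\log(q^dK/u)$.

For (W3), attach to each true trajectory the constant indices of the tables $p'$. As in Lemma 1, the resulting working trajectory has at least $e^{-cn}(1-u)^{3Ln}$ times the true probability. Summing over states gives $\sum_T\ell_T\le(c+6uL)n$. Now use (5). For fixed $d$ and $q$ we still have $c=O(\log(1/\alpha))$, so the size estimates are unchanged. ∎

Marthi *et al.* asked for convergence proofs on continuous state spaces. The proofs of Theorems 1–3 require only the *working* states to be finite, so we can discretize. Sensor probabilities are now read as densities.

**Theorem 6** *Let the state variables take values in $[0,1]$, and suppose*
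$$\|p_t^v(\cdot\mid x)-p_t^v(\cdot\mid x')\|\le\Lambda|x-x'|_\infty.$$
*Let $Y_t^v$ be $X_t^v$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$. Let each query be a 1-Lipschitz function of $X_T^v$ with values in $[0,1]$. Then the error bound of Theorem 4 holds for a finite working model, with parameters depending only on $\epsilon,d,k(\cdot),g,\Lambda$ and $\sigma$. We do not claim the same size estimates.*

**Proof:** We first show that the queries are measured by $A=\{v\}$ up to $\eta=\epsilon/8$. If $|\psi|\le1$, then $f\cdot o_A\psi$ is bounded by 1 and is $(1+1/\sigma)$-Lipschitz. Extend it to an even function of period 2. Its Fejér mean of some degree $r=r(\eta,\sigma)$ approximates it within $\eta$ and has coefficients of modulus at most 1.

The sensor maps $e^{\sigma^2\pi^2j^2/2}e^{\mathrm i\pi jy}$ to $e^{\mathrm i\pi jx}$. The Fejér mean therefore equals $o_A\phi$ for a real function $\phi$ bounded by $\kappa=(2r+1)e^{\sigma^2\pi^2r^2/2}$. This construction is measurable in $\psi$. Choose $m,\gamma,\alpha,\delta$ by (5).

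Next divide $[0,1]$ into $q\ge2$ equal cells, and write $\bar x$ for the midpoint of the cell of $x$. The working model uses the cell probabilities of $p(\cdot\mid\bar x)$ and the sensors $o(\cdot\mid\bar x)$, both softened with weight $1/q$. It satisfies (W1) with $c=2\log q$, and (W2) once $1/q\le\alpha$.

For (W3), apply the chain rule to the true process $(\bar X,Y)$ on $(a,a+L]$. The first state slice contributes at most $cn$. By convexity, we may bound the other terms after conditioning on the exact parent states. Each reading then contributes at most $1/(2\sigma^2q^2)+2/q$.

For a transition, let $\mu$ and $\mu'$ be the cell probabilities under $x$ and $\bar x$, and let $s=\|\mu-\mu'\|\le\Lambda/q$. Write $\mu=(1-s)\mu_0+s\mu_1$ with $(1-s)\mu_0\le\mu'$. By convexity,
$$D(\mu\|\tilde p)\le(1-s)\log\frac1{(1-s)(1-1/q)}+sc\le s(1+c)+2/q.$$
Both contributions tend to zero as $q\to\infty$. Choose $q$ so that their sum is at most $\alpha$. Data processing then gives (W3). Choose $L$ and $C$ as before and apply Theorem 3. ∎

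## 6 Lower bounds

We now show that three limitations of Theorem 4 apply to every efficient algorithm, under cryptographic assumptions.

We use two standard facts. One-way functions yield pseudorandom generators that double the length of their input [Håstad *et al.*, 1999]. If such a generator is iterated, with half of each output emitted and half kept as the next key, then any polynomially long stream of emitted bits is pseudorandom [Goldreich, 2001].

Call a generator *local* if each output depends on boundedly many inputs and each input affects boundedly many outputs. The existence of a local length-doubling generator is a stronger assumption. The expander-based functions of Goldreich [2000] are candidates.

**Theorem 7** *Fix $p\in(0,1/2)$. In each case below there is a family of DBNs with $n$ sites and fixed $q$ and $d$. Each sensor reports a binary feature with error probability $p$, and that feature is the query. For every polynomially bounded $H\ge n^2$, every polynomial-time algorithm has expected error at least $p-o(1)$, averaged over sites and over the times $\tau,2\tau,\dots,H\tau$. This holds against either benchmark.*

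1. *If one-way functions exist, the graph can be a path, with $\tau$ polynomial in $n$.*
2. *If a local length-doubling generator exists, the graph has bounded degree and $\tau=1$.*

**Proof:** The initial state contains a uniformly random key of at most $n$ bits, and the dynamics are deterministic.

In case 2, each site holds one key bit and one emitted bit, and a transition applies the generator. The feature is the emitted bit.

In case 1, let the key length be a small enough power of $n$ that the generator can be evaluated in $n$ cells. The DBN simulates a Turing machine which, every $\tau$ steps, writes the next $n$ bits of the stream, one at each site. The feature is that bit at multiples of $\tau$, and zero at other times.

Let $Z_i^v$ be the feature at time $i\tau$. The readings carry at most $n\log2$ nats of information about the key. By the chain rule and Pinsker's inequality, for each $v$,
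$$n\log2\ge\sum_{i\le H}I\big(Z_i^v;Y_{i\tau}^v\mid Y_{1:i\tau-1}\big)\ge2(1-2p)^2\sum_{i\le H}E\,\mathrm{Var}(Z_i^v\mid Y_{1:i\tau-1}).$$
The average conditional variance is therefore $O(1/n)$. Both benchmarks condition on $Y_{1:i\tau-1}$, so on average they are within $o(1)$ of $Z_i^v$.

If the $Z_i^v$ were independent fair bits, every estimate $\hat B$ based on the readings would satisfy $E|\hat B-Z_i^v|\ge p$. Given a stream, one can simulate the sensors, run the algorithm, and compute the average of $|\hat B-Z_i^v|$ in polynomial time. The same bound must therefore hold, up to $o(1)$, for the pseudorandom stream. The triangle inequality finishes the proof. ∎

Case 1 shows that accuracy at every time is unattainable for general nonstationary models. It also forces a time-averaged error of at least $(p-o(1))/\tau$. So the work per update and the averaging period cannot both be polynomial in $n$ and $1/\epsilon$, even on a path. Case 2 shows that bounded degree cannot replace hyperfiniteness.

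## 7 Conclusions

On hyperfinite graphs of bounded degree, the measured part of the belief state can be tracked in linear time, in the averaged sense of Theorem 4, whatever the local dynamics. Neither the hidden process nor the sampler has to mix. It is enough that the working model predicts the readings well and that the sampler nearly minimizes its free energy.

Several questions remain. Our proof uses epochs and withheld readings, and we have not shown that a single unmodified decayed chain has the same guarantee. We have not determined whether the exceptional noise levels in Corollary 1 can be removed. It would also be useful to find strongly interacting models for which Theorem 1 holds with $C$ polynomial in $L/\delta$, since that is the only exponential step in the proof of Theorem 4.

## References

[Bengtsson *et al.*, 2008] T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2.

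[Boyen and Koller, 1998] X. Boyen and D. Koller. Tractable inference for complex stochastic processes. *UAI*.

[Clark *et al.*, 1999] J. M. C. Clark, D. Ocone and C. Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. *Math. Control Signals Systems* 12.

[El Alaoui and Montanari, 2021] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields*. arXiv:1904.03313.

[Goldreich, 2000] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090.

[Goldreich, 2001] O. Goldreich. *Foundations of Cryptography: Basic Tools*. Cambridge University Press.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28.

[Holley, 1971] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23.

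[Holley and Stroock, 1987] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.

[Lipton and Tarjan, 1980] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9.

[Liu *et al.*, 2024] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[Marthi *et al.*, 2002] B. Marthi, H. Pasula, S. Russell and Y. Peres. Decayed MCMC filtering. *UAI*. arXiv:1301.0584.

[Moon and Weissman, 2008] T. Moon and T. Weissman. Universal filtering via hidden Markov modeling. *IEEE Trans. Inform. Theory* 54.

[Rebeschini and van Handel, 2014] P. Rebeschini and R. van Handel. Comparison theorems for Gibbs measures. *J. Stat. Phys.* 157. arXiv:1308.4117.

[Rebeschini and van Handel, 2015a] P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25. arXiv:1301.6585.

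[Rebeschini and van Handel, 2015b] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20. arXiv:1401.6450.

[Sharan *et al.*, 2018] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*.

[van Handel, 2009a] R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.* 119. arXiv:0812.0350.

[van Handel, 2009b] R. van Handel. Observability and nonlinear filtering. *Probab. Theory Related Fields* 145. arXiv:0708.3412.

[Weissman *et al.*, 2007] T. Weissman, E. Ordentlich, M. Weinberger, A. Somekh-Baruch and N. Merhav. Universal filtering via prediction. *IEEE Trans. Inform. Theory* 53.
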